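\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,mathpazo,setspace}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{2SLS}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title{On a Short Proof of the 2SLS Variance Formula\\ under Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Imputing an endogenous regressor changes the variance of two-stage least squares. Farbmacher and Kann (2019) found the limiting distribution and a consistent, heteroskedasticity robust variance estimator. We give a short proof of both results. The imputed values cancel from the estimator exactly, after which one central limit theorem for i.i.d.\ vectors yields the distribution. The variance is the second moment of a scalar that is polynomial in the parameters. Up to a negligible term, the variance estimator is the sample version of that moment, so its consistency follows from the law of large numbers.
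\end{abstract}

\onehalfspacing

\section{Introduction}

Many data sets record the outcome and the instruments for every unit, but the endogenous regressor only for some. Regression imputation fills the gaps with first stage predictions, and two-stage least squares (2SLS) is then run on the filled-in sample. The rows of that sample are dependent, because every prediction is computed from the same complete observations.

\citet{mm2017} studied the bias of 2SLS after imputation. \citet{fk2019}, henceforth FK, obtained its limiting distribution and a consistent variance estimator, and theirs is the only proof of these two results that we know. It works with the dependent errors of the imputed model. For normality, it treats complete and incomplete observations separately and combines two limits. For the variance estimator, which takes up most of the work, it expands three matrices of residual products and disposes of the remainders one at a time.

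We avoid the imputed model. Our proof rests on two exact identities. The first says that imputation leaves the first stage coefficients unchanged. This turns the estimation error into a linear function of one sum of i.i.d.\ vectors. The second says that the three leading terms of the variance estimator form a sum of squares, whose summands are the influence function evaluated at the estimates. That function is a polynomial in the parameters, so the law of large numbers can be applied to its coefficients and no residual has to be expanded. The only limit theorems we use are the i.i.d.\ law of large numbers (LLN), the i.i.d.\ central limit theorem (CLT), the continuous mapping theorem and Slutsky's lemma.

The ingredients have clear precedents. The first identity makes the estimator a regression on a generated regressor \citep{pagan1984,mt1985}. More specifically, it is a subsample estimator \citep{pb2013}, a relative of two-sample 2SLS \citep{klev1982,is2010}. \citet{pw2016} derived the robust variance of two-sample 2SLS by writing it as a function of reduced form and first stage estimates, and noted that this extends to other patterns of data availability. Our decomposition (\ref{eq:exact}) is the nested-sample counterpart of the one that \citet[eqs.~10--11]{kgw2026} use for independent samples. They take normality and consistent variance estimation for the two regressions as assumptions, whereas we argue from fourth moments. Pulling estimated coefficients out of sample moments is familiar from robust variance estimation in the tradition of \citet{white1980}. Given the first identity, normality could also be deduced from the general theory of two-step estimators \citep[Section~6]{nm1994}, which we do not need. Our contribution is the reduction of FK's results to these elementary steps. The results themselves are theirs.

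Section \ref{sec:setup} fixes the assumptions and proves the first identity. Section \ref{sec:inference} states the results, Section \ref{sec:examples} gives two examples and Section \ref{sec:conclusion} sums up. The remaining proofs are in the Appendix.

\section{Setup}\label{sec:setup}

\subsection{Model}

The outcome $y_i$, the scalar regressor $x_i$ and the $L$-vector of instruments $Z_i$ satisfy
\begin{equation}
y_i=x_i\beta+u_i,\qquad x_i=Z_i'\pi+v_i,\qquad i=1,\dots,n,
\end{equation}
with $L$ fixed. Let $m_i=1$ if $x_i$ is missing and $m_i=0$ otherwise. Dropping the index $i$ denotes the stacked vector or matrix, and $P_Z=Z(Z'Z)^{-1}Z'$. The assumptions are numbered as in FK.

\begin{assumption}\label{a1}
$E[Z_iu_i]=0$ and $E[Z_iv_i]=0$.
\end{assumption}
\begin{assumption}\label{a2}
$Q_{Zx}=Q_{xZ}'=E[Z_ix_i]$ is not zero.
\end{assumption}
\begin{assumption}\label{a3}
$Q_{ZZ}=E[Z_iZ_i']$ is finite and nonsingular.
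\end{assumption}
\begin{assumption}\label{a4}
The vectors $(y_i,x_i,Z_i',m_i)$ are i.i.d.
\end{assumption}
\begin{assumption}\label{a5}
$E[u_i^2|Z_i]=\sigma_u^2$, $E[v_i^2|Z_i]=\sigma_v^2$ and $E[u_iv_i|Z_i]=\sigma_{uv}$ are finite constants.
\end{assumption}

\noindent
Only Corollary \ref{cor} uses 2SLS \ref{a5}.

\subsection{Missing data}

Subscripts $0$ and $1$ on stacked arrays select the complete and the incomplete rows. For $j=0,1$ put
\[
E_j[\,\cdot\,]=E[\,\cdot\,|\,m_i=j],\qquad Q_j=E_j[Z_iZ_i'],\qquad S_j=\sum_{i:\,m_i=j}Z_iZ_i'.
\]

\begin{assumption}\label{a6}
$p=P(m_i=1)<1$.
\end{assumption}
\begin{assumption}\label{a7}
Missingness is ignorable, in the sense that $Q_0$ is nonsingular and $E_0[Z_iv_i]=0$.
\end{assumption}

\noindent
If $p=0$, terms with a factor $p$ are read as zero.\footnote{One may instead take the two groups to be independent i.i.d.\ samples of non-random sizes $n_0$ and $n_1$ with $n_1/n\to p<1$, each satisfying 2SLS \ref{a1} and the moment conditions below. Then set $E=(1-p)E_0+pE_1$ and apply the LLN and CLT in the Appendix group by group. Nothing else changes.}

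FK state ignorability in words, and 2SLS \ref{a7} spells out what they use. Their variance formula contains $Q_0^{-1}$. Their proof relies on the consistency of the complete case first stage, which is equivalent to $E_0[Z_iv_i]=0$. The assumption holds if data are missing completely at random (MCAR), that is, if $m_i$ is independent of $(y_i,x_i,Z_i')$. It also holds if $m_i$ and $v_i$ are independent given $Z_i$, with $E[v_i|Z_i]=0$ and $P(m_i=0|Z_i)>0$. Section \ref{sec:examples} shows that it cannot be dropped.

\subsection{Regression imputation}

Let $\hp=S_0^{-1}Z_0'x_0$ be the complete case first stage estimate. The imputed regressor is $\tx_i=x_i$ if $m_i=0$ and $\tx_i=Z_i'\hp$ if $m_i=1$. The vector $\hv=\tx-Z\hp$ consists of the complete case least squares residuals, padded with zeros. Hence $Z'\hv=0$, which is our first identity:
\begin{equation}\label{eq:first}
(Z'Z)^{-1}Z'\tx=\hp .
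\end{equation}
All sample inverses in this paper exist with probability tending to one, and identities are understood on that event.

\section{Estimation and Inference}\label{sec:inference}

By (\ref{eq:first}), the 2SLS estimator on the filled-in sample is the least squares coefficient of $y$ on $Z\hp$:
\begin{equation}\label{eq:beta}
\hb=(\tx'P_Z\tx)^{-1}\tx'P_Zy=\frac{\hp'Z'y}{\hp'Z'Z\hp}\,.
\end{equation}

\begin{proposition}[FK, Proposition 1]\label{prop1}
Let 2SLS \ref{a1}--\ref{a4} and \ref{a6}--\ref{a7} hold, and let $E[y_i^4]$, $E_0[x_i^4]$ and $E[\Vert Z_i\Vert^4]$ be finite. Then $\sqrt n(\hb-\beta)\dto N(0,V)$, where
\[
V=\frac{Q_{xZ}Q_{ZZ}^{-1}\,\Omega\,Q_{ZZ}^{-1}Q_{Zx}}{(Q_{xZ}Q_{ZZ}^{-1}Q_{Zx})^2}
\]
and
\begin{align*}
\Omega={}&E[u_i^2Z_iZ_i']-2p\beta\,E_0[u_iv_iZ_iZ_i']\,Q_0^{-1}Q_1
+\frac{p^2\beta^2}{1-p}\,Q_1Q_0^{-1}E_0[v_i^2Z_iZ_i']\,Q_0^{-1}Q_1\\
&+2p\beta\,E_1[u_iv_iZ_iZ_i']+p\beta^2E_1[v_i^2Z_iZ_i'] .
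\end{align*}
\end{proposition}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

FK assume a finite fourth moment for $\tx_i$, which implies our condition on $x_i$ because the two agree on complete observations. The contributions of the incomplete observations to the first, fourth and fifth terms of $\Omega$ add up to $pE_1[(u_i+\beta v_i)^2Z_iZ_i']$. This is finite, since $u_i+\beta v_i=y_i-\beta Z_i'\pi$. If the three contributions do not exist separately, $\Omega$ is read with their sum in this form.

For the variance estimator, let $\hu=y-\tx\hb$ and $\widehat C=S_0^{-1}\big(\sum_i\hv_i^2Z_iZ_i'\big)S_0^{-1}$. Sums run over all $n$ observations, although only complete ones contribute when $\hv_i$ is a factor.

\begin{proposition}[FK, Proposition 2]\label{prop2}
Define
\[
\widehat V=\frac{\tx'Z(Z'Z)^{-1}\,\widehat W\,(Z'Z)^{-1}Z'\tx}{(\tx'P_Z\tx)^2},
\]
where
\begin{align*}
\widehat W={}&\sum_i\hu_i^2Z_iZ_i'-2\hb\Big(\sum_i\hu_i\hv_iZ_iZ_i'\Big)S_0^{-1}S_1
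+\hb^2S_1\widehat CS_1-\hb^2\sum_im_iZ_iZ_i'\widehat CZ_iZ_i' .
\end{align*}
With the hypotheses of Proposition \ref{prop1}, $n\widehat V\pto V$.
\end{proposition}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

The homoskedastic case needs no further matrix algebra.

\begin{corollary}[FK, Corollary 1]\label{cor}
If 2SLS \ref{a5} and MCAR hold as well, then
\[
V=(Q_{xZ}Q_{ZZ}^{-1}Q_{Zx})^{-1}\Big(\sigma_u^2+\frac{p}{1-p}\,\beta^2\sigma_v^2\Big).
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app3}.
\end{proof}

\section{Examples}\label{sec:examples}

Simulation evidence can be found in FK. We add two exact examples, neither of which is used in the proofs.

The first explains our reading of ignorability. Let $L=1$ and $\beta\ne0$, and keep every hypothesis except $E_0[Z_iv_i]=0$. By (\ref{eq:beta}) and the LLN,
\[
\hb\,\hp\pto\beta\pi\qquad\text{and}\qquad \hp\pto\pi+E_0[Z_iv_i]/Q_0 .
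\]
So $E_0[Z_iv_i]=0$ is necessary even for consistency. It does not follow from selection on observables alone. Take $Z_i,u_i,v_i$ independent standard normal and $\beta=\pi=1$. Observe $x_i$ with probability one if $Z_iy_i>0$ and with probability $1/2$ otherwise. Given $(Z_i,u_i)$, the variable $Z_iv_i$ is a centered normal, so
\[
(1-p)E_0[Z_iv_i]=\tfrac12E\big[Z_iv_i\,\mathbf 1\{Z_iv_i>-Z_i^2-Z_iu_i\}\big]>0 .
\]
Thus the results would be false if ``ignorable'' allowed arbitrary selection on the outcome.

The second example concerns the last term of $\widehat W$. Let $n=3$, $Z_i=1$ and $y=(-\frac12,\frac52,1)'$. Let the first two values of $x$ be $0$ and $2$, with the third missing. Then $\hp=\hb=1$, $\hv=(-1,1,0)'$ and $\hu=\hv/2$. This gives $\widehat W=\frac12-1+\frac12-\frac12$ and $\widehat V=-1/18$. Identity (\ref{eq:second}) below shows that only the last term can make $\widehat V$ negative. Without that term the estimator is a sum of squares, and the same proof shows that it is still consistent.

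\section{Conclusion}\label{sec:conclusion}

The dependence created by regression imputation never has to be analyzed, because the imputed values cancel from the 2SLS estimator. One scalar per observation then accounts for the limiting distribution, the five terms of $\Omega$, the robust variance estimator and the homoskedastic formula.

\appendix
\section{Appendix}

By the moment conditions, every product of at most four coordinates of the observed vector $O_i=(y_i,(1-m_i)x_i,Z_i')$ is integrable. This covers all integrability needed below.

\subsection{Proof of Proposition \ref{prop1}}\label{app1}

By 2SLS \ref{a1}--\ref{a3}, $Q_{ZZ}^{-1}Q_{Zx}=\pi\neq0$. Hence $V=\pi'\Omega\pi/D^2$ with $D=\pi'Q_{ZZ}\pi>0$. The LLN and 2SLS \ref{a6}--\ref{a7} give $\hp-\pi=S_0^{-1}Z_0'v_0\pto0$, and therefore
\[
\widehat D:=\frac{\hp'Z'Z\hp}{n}\pto D,\qquad
\hd:=S_0^{-1}S_1\hp\pto\delta:=\frac{p}{1-p}\,Q_0^{-1}Q_1\pi .
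\]
Let $w=y-Z\pi\beta=u+\beta v$. From (\ref{eq:beta}) and $Z'Z=S_0+S_1$,
\begin{equation}\label{eq:exact}
n\widehat D\,(\hb-\beta)=\hp'Z'w-\beta\,\hp'Z'Z(\hp-\pi)=\hp'Z'w-\beta(\hp+\hd)'Z_0'v_0 .
\end{equation}
The pair $(Z'w,\,Z_0'v_0)$ is the sum of the i.i.d.\ square integrable vectors $(Z_iw_i,\,(1-m_i)Z_iv_i)$, which have mean zero by 2SLS \ref{a1} and \ref{a7}. Its coefficients in (\ref{eq:exact}) converge in probability to constants. The CLT and Slutsky's lemma thus give $\sqrt n(\hb-\beta)\dto N(0,E[\psi_i^2]/D^2)$, where
\begin{equation}\label{eq:psi}
\psi_i=\pi'Z_iw_i-\beta(\pi+\delta)'(1-m_i)Z_iv_i=
\begin{cases}
(Z_i'\pi)u_i-\beta(Z_i'\delta)v_i,& m_i=0,\\
(Z_i'\pi)(u_i+\beta v_i),& m_i=1.
\end{cases}
\end{equation}
Squaring in each case,
\begin{align*}
E[\psi_i^2]={}&(1-p)\Big(\pi'E_0[u_i^2Z_iZ_i']\pi-2\beta\,\pi'E_0[u_iv_iZ_iZ_i']\delta+\beta^2\delta'E_0[v_i^2Z_iZ_i']\delta\Big)\\
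&+p\,\pi'E_1[(u_i+\beta v_i)^2Z_iZ_i']\pi .
\end{align*}
By the definition of $\delta$ and $E=(1-p)E_0+pE_1$, this equals $\pi'\Omega\pi$. \qed

\subsection{Proof of Proposition \ref{prop2}}\label{app2}

By (\ref{eq:first}), $n\widehat V=\hp'\widehat W\hp/(n\widehat D^2)$. Since $S_0^{-1}S_1\hp=\hd$, the first three terms of $\hp'\widehat W\hp$ form a sum of squares. This is our second identity:
\begin{equation}\label{eq:second}
\hp'\widehat W\hp=\sum_i\widehat\psi_i^{\,2}-R,
\end{equation}
where
\[
\widehat\psi_i=(Z_i'\hp)\hu_i-\hb(Z_i'\hd)\hv_i,\qquad
R=\hb^2\sum_im_i(Z_i'\hp)^2Z_i'\widehat CZ_i .
\]
It suffices to show that $n^{-1}\sum_i\widehat\psi_i^{\,2}\pto E[\psi_i^2]$ and $R/n\pto0$.

Let $g_i(t)=\sum_\alpha g_{i\alpha}t^\alpha$ be polynomials of fixed degree in a vector $t$, whose coefficients are integrable and i.i.d.\ over $i$. If $\widehat\theta\pto\theta$ for a constant $\theta$, the LLN applied to each of the finitely many coefficients gives
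\begin{equation}\label{eq:poly}
\frac1n\sum_ig_i(\widehat\theta)=\sum_\alpha\Big(\frac1n\sum_ig_{i\alpha}\Big)\widehat\theta^{\,\alpha}\pto E[g_i(\theta)] .
\end{equation}

Now $\psi_i$ and $\widehat\psi_i$ are the values at $(\beta,\pi,\delta)$ and at $(\hb,\hp,\hd)$ of the same polynomial,
\[
f_i(b,a,c)=
\begin{cases}
(Z_i'a)(y_i-bx_i)-b(Z_i'c)(x_i-Z_i'a),& m_i=0,\\
(Z_i'a)(y_i-bZ_i'a),& m_i=1,
\end{cases}
\]
and $(\hb,\hp,\hd)\pto(\beta,\pi,\delta)$ by Appendix \ref{app1}. In either case the coefficients of $f_i^2$ have degree four in $O_i$, so (\ref{eq:poly}) yields $n^{-1}\sum_i\widehat\psi_i^{\,2}\pto E[\psi_i^2]$.

The same rule handles $R$. Applied to the entries of $(1-m_i)(x_i-Z_i'a)^2Z_iZ_i'$ at $a=\hp$, it shows that $n\widehat C$ has a finite probability limit. Applied to $m_ib^2(Z_i'a)^2Z_i'MZ_i$ at $(b,a,M)=(\hb,\hp,n\widehat C)$, it shows that $R$ has one too. Hence $R/n\pto0$, and $n\widehat V\pto E[\psi_i^2]/D^2=V$. \qed

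\subsection{Proof of Corollary \ref{cor}}\label{app3}

MCAR gives $\delta=p\pi/(1-p)$, so (\ref{eq:psi}) becomes
\[
\psi_i=(Z_i'\pi)(u_i+\beta k_iv_i),\qquad k_i=\frac{m_i-p}{1-p}\,.
\]
The factor $k_i$ is independent of $(Z_i,u_i,v_i)$, with mean zero and variance $p/(1-p)$. By 2SLS \ref{a5}, $E[\psi_i^2]=D\big(\sigma_u^2+\beta^2\sigma_v^2\,p/(1-p)\big)$. Dividing by $D^2$, where $D=Q_{xZ}Q_{ZZ}^{-1}Q_{Zx}$, gives the claim. \qed

\end{document}
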